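# Minimax Rates for Smooth Optimal Transport Maps between General Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) maps are often estimated between distributions that have unbounded support, satisfy no Poincaré inequality, and are linked by a Brenier potential that is not strongly convex. For an $\alpha$-Hölder potential and a sub-Weibull source on $\mathbb R^d$, Li, Ding, Xue and Li obtained the squared $L^2$ rate $n^{-\alpha/(d+2\alpha)}$ with tanh networks. We determine the minimax rate in this setting. For every $\alpha\ge2$ and $d\ge1$ it is $n^{-\min\{1/2,\alpha/d\}}$, up to logarithmic factors. If the source has only $q>2$ moments and the smoothness bound is uniform in space, the minimax exponent is $\min\{\frac12,\frac\alpha d,1-\frac2q,\frac q{q+d}\}$. Both rates are attained by a sieved semi-dual estimator over Hölder-constrained tanh networks. The main new ingredient is a lower bound valid at every smoothness level, in which mass circulates undetected along long closed loops.

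## 1 Introduction

Given distributions $\mu$ and $\nu$ on $\mathbb R^d$, the quadratic OT problem asks for the cheapest map sending $\mu$ to $\nu$. This map is the gradient of a convex function $\varphi_0$ [2]. We study how well $\nabla\varphi_0$ can be estimated, in squared $L^2(\mu)$ loss, from $n$ samples of each distribution when $\varphi_0$ is $\alpha$-Hölder.

Hütter and Rigollet [7] found the minimax rate for a strongly convex potential and a regular, compactly supported source. Gunsilius [6] and Divol, Niles-Weed and Pooladian [4] worked under a Poincaré inequality on $\mu$. Without using that inequality, Vacher and Vialard [16] obtained the upper bound $n^{-1/2}\vee n^{-\alpha/d}$, up to a logarithm, for compact supports and strongly convex potentials. Ding, Li and Xue [3] introduced the sieved conjugate and allowed heavy tails. Building on it, Li, Ding, Xue and Li [11, Theorem 3.7] obtained $n^{-\alpha/(d+2\alpha)}$ for tanh networks, with no compactness, Poincaré inequality or strong convexity.

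For bi-Lipschitz maps in high dimension, the rate $n^{-2/d}$ is nearly attained by a nearest-neighbor estimator under moment conditions [1], and by a neural estimator for bounded densities [8]. These two results do not use higher smoothness.

Two gaps remain. First, the lower bound of [7] uses a regular source, so it cannot measure the cost of allowing general ones. Second, it is not known how polynomial tails interact with higher smoothness. This leads to the question:

*What is the best possible rate for estimating a smooth OT map when only the tails of the source are restricted?*

We answer it up to logarithmic factors. Put
$$\gamma_\infty=\min\Big\{\frac12,\frac\alpha d\Big\},\qquad \gamma_q=\min\Big\{\frac12,\ \frac\alpha d,\ 1-\frac2q,\ \frac q{q+d}\Big\}.$$

**Table 1.** Exponents $\gamma$ in the rate $n^{-\gamma}$, ignoring logarithms.

| | Source | Strong convexity | Exponent | Matching lower bound |
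|---|---|---|---|---|
| [7] | Compact, regular | Required | $1\wedge\frac{2\alpha-2}{2\alpha-4+d}$ | Yes |
| [4, Thm. 1] | Compact, Poincaré | Not required | $\frac{2\alpha}{2\alpha+d}\wedge\frac\alpha d$ | Special cases |
| [16] (inverse map) | Compact | Required | $\gamma_\infty$ | No |
| [11] | Any sub-Weibull | Not required | $\frac\alpha{d+2\alpha}$ | No |
| This paper | Any sub-Weibull | Not required | $\gamma_\infty$ | All $\alpha,d$ |
| This paper | Any with $q$ moments | Not required | $\gamma_q$ | All $\alpha,d,q$ |

Our contributions are as follows.

1. **Localized stability and oracle inequalities.** Propositions 3.1 and 3.2 let the radius of the conjugate vary with the point. The sieve radius then enters the statistical error only through its logarithm and the Hölder bound (Theorem 3.3).
2. **Faster rates for neural OT estimators.** Theorem 3.4 replaces the exponent $(2+d/\alpha)^{-1}$ of [11] by $\max\{2,d/\alpha\}^{-1}$. This is always larger, and twice as large when $d=2\alpha$. The theorem also gives the exponent $\gamma_q$ under $q$ moments.
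3. **Matching lower bounds.** Theorem 3.5 shows that no estimator has a better exponent, even if $\mu$ is known and absolutely continuous.

**Notations and Terminologies.** Fix $\alpha\ge2$. Let $s=\lceil\alpha\rceil-1$, $\theta=\alpha-s\in(0,1]$ and $Q_R=[-R,R]^d$. The Euclidean norm is $\|\cdot\|$ and the standard basis is $\mathbf e_1,\dots,\mathbf e_d$. With $m$ ranging over multi-indices, define $\|f\|_{\alpha,R}$ as the largest of
$$\|\nabla f(0)\|_\infty,\qquad \max_{2\le|m|\le s}\sup_{Q_R}|\partial^mf|,\qquad \max_{|m|=s}\sup_{x\ne x'\in Q_R}\frac{|\partial^mf(x)-\partial^mf(x')|}{\|x-x'\|^\theta}.$$
If $\|f\|_{\alpha,R}\le\Lambda$, then $\nabla f$ is $d\Lambda$-Lipschitz on $Q_R$, and $\|\nabla f\|_\infty\le2d\Lambda r$ on $Q_r$ for $1\le r\le R$. The constants $c,C$ and those in $\lesssim,\asymp$ depend only on $d,\alpha$ and the model parameters $\beta,b,K,\lambda,q$ below. We assume $n\ge2$.

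## 2 Background on Optimal Transport

Let $\varphi_0$ be convex and differentiable, and let $\nu=(\nabla\varphi_0)_\#\mu$. If both measures have finite second moments, then $\nabla\varphi_0$ is the OT map from $\mu$ to $\nu$. Moreover $\varphi_0$ minimizes the semi-dual objective $\mu\varphi+\nu\varphi^*$, where $\varphi^*$ is the convex conjugate. We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, with empirical measures $\mu_n$ and $\nu_n$.

Fix $\beta,K,\lambda>0$, $b\ge0$ and $q>2$. We use three classes:

- $\mathcal H_b$ consists of convex $\varphi:\mathbb R^d\to\mathbb R$ with $\varphi(0)=0$ and $\|\varphi\|_{\alpha,R}\le\beta R^b$ for all $R\ge1$.
- $\mathcal W$ consists of probability measures with $\mu(\|x\|\ge t)\le2e^{-(t/K)^\lambda}$ for all $t>0$.
- $\mathcal M_q$ consists of probability measures with $\int\|x\|^q\,d\mu\le K^q$.

Theorem 3.7 of [11] assumes a sub-Weibull source and $\varphi_0\in C^\alpha(\mathbb R^d)$ with a polynomially bounded Hessian. We take $C^\alpha$ to mean that the top-order Hölder constant is finite, or at most polynomial in $R$. By interpolation on unit cubes, such a potential lies, up to an additive constant, in $\mathcal H_b$ for suitable $\beta,b$.

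The sieved conjugate of [3], here taken over cubes, is
$$f_R^*(y)=\sup_{z\in Q_R}\{\langle z,y\rangle-f(z)\}.$$
Let $R\ge2$ be a power of two and put $B=Q_{R/2}$. Given a class $\mathcal F$ of $C^1$ functions on $\mathbb R^d$, choose measurably $\hat\varphi\in\mathcal F$ with
$$\mu_n\hat\varphi+\nu_n\hat\varphi_R^*\le\inf_{f\in\mathcal F}\{\mu_nf+\nu_nf_R^*\}+\frac1n,\qquad\text{and set}\quad \hat T=\mathbb I_B\,\nabla\hat\varphi.\tag{1}$$

## 3 Main Results

Sections 3.1–3.3 analyze (1) for a general class, Section 3.4 specializes to tanh networks, and Section 3.5 gives the lower bounds.

### 3.1 A Localized Map Stability Inequality

For $x\in B$, let $r(x)$ be the least $r\in\{1,2,4,\dots\}$ with $x\in Q_r$. Define
$$g_f(x)=f^*_{2r(x)}(\nabla\varphi_0(x)).$$

**Proposition 3.1 (Map Stability).** *Let $\varphi_0$ be convex and $\|f\|_{\alpha,R}\vee\|\varphi_0\|_{\alpha,R}\le\Lambda$. Then for $x\in B$,*
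$$\|\nabla f(x)-\nabla\varphi_0(x)\|^2\le8d\Lambda\,\{(f-\varphi_0)(x)+(g_f-g_{\varphi_0})(x)\}.$$

**Comparison with existing results.** The proof, in Appendix A, uses the test-point argument behind the stability bounds of [7, 4, 11]. The difference is that we keep the local conjugate $g_f$, which depends on $f$ only at distances comparable to $1+\|x\|$. It is used only in the analysis.

### 3.2 An Oracle Inequality

**Proposition 3.2 (Oracle Inequality).** *Let $\varphi_0$ be convex. Suppose every $f\in\mathcal F\cup\{\varphi_0\}$ has $f(0)=0$ and $\|f\|_{\alpha,R}\le\Lambda$. Then*
$$\mathbb E\|\hat T-\nabla\varphi_0\|_{L^2(\mu)}^2\lesssim\Lambda(\mathcal E_{stat}+\mathcal E_{app}+n^{-1})+\mathcal E_{sieve},$$
*where*
$$\begin{aligned}
\mathcal E_{stat}&=\mathbb E\sup_{f\in\mathcal F}\Big|\int_B(f-\varphi_0)\,d(\mu_n-\mu)\Big|+\mathbb E\sup_{f\in\mathcal F}\Big|\int_B(g_f-g_{\varphi_0})\,d(\mu_n-\mu)\Big|,\\
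\mathcal E_{app}&=\inf_{f\in\mathcal F}\|f-\varphi_0\|_{L^\infty(Q_R)},\\
\mathcal E_{sieve}&=\int_{B^c}\|\nabla\varphi_0\|^2d\mu+n\mu(B^c)\Lambda^2\int(1+\|x\|^2)\,d\mu.
\end{aligned}$$

The three-way decomposition follows [11]. The proof is in Appendix A.

### 3.3 Non-Asymptotic Bound on the Statistical Error

**Theorem 3.3 (Statistical Error).** *In the setting of Proposition 3.2, if $\mu\in\mathcal M_q$, then*
$$\mathcal E_{stat}\lesssim\Lambda\,n^{-\gamma_q}\log n\,\log R.$$

The proof, in Appendix B, splits space into dyadic shells as in [5, 15] and applies chaining on each. On one compact set this is the computation of [16]. The four terms of $\gamma_q$ arise from optimizing jointly over the shell radius and the chaining scale.

### 3.4 Estimation Error of the Neural OT Estimator

Let $\mathcal F(W,R,\Lambda)$ be the set of networks
$$f(x)=a_0+\sum_{i=1}^Wa_i\tanh(\langle w_i,x\rangle+t_i)\quad\text{with}\quad f(0)=0,\quad\|f\|_{\alpha,R}\le\Lambda.$$

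**Theorem 3.4 (OT Estimation via Tanh Networks).** *Let $R$ be the least power of two with $R\ge2\vee2R_n$, for $R_n$ given below. Take $\Lambda=C_0\beta(2R)^b$, with $C_0$ from Lemma C.1, and $W\ge(\lceil Rn^{\gamma_\infty/\alpha}\rceil+1)^d$. Let $\hat T$ be the estimator (1) over $\mathcal F(W,R,\Lambda)$.*

*(a) If $\mu\in\mathcal W$, $\varphi_0\in\mathcal H_b$ and $R_n=K(\log(2n^2))^{1/\lambda}$, then*
$$\mathbb E\|\hat T-\nabla\varphi_0\|_{L^2(\mu)}^2\lesssim n^{-\gamma_\infty}(\log n)^{2+2b/\lambda}.$$

*(b) If $\mu\in\mathcal M_q$, $\varphi_0\in\mathcal H_0$ and $R_n=Kn^{2/q}$, then*
$$\mathbb E\|\hat T-\nabla\varphi_0\|_{L^2(\mu)}^2\lesssim n^{-\gamma_q}(\log n)^2.$$

The proof is in Appendix C. Our network class differs from that of [11]: it is wider, has one hidden layer, and constrains a Hölder norm instead of the weights. We make no claim about the cost of computing (1).

### 3.5 Minimax Lower Bounds

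For a fixed $\mu$, let
$$\mathfrak R_n(\mu)=\inf_{\tilde T}\sup_{\varphi_0\in\mathcal H_0}\mathbb E\|\tilde T-\nabla\varphi_0\|_{L^2(\mu)}^2,$$
where the infimum is over all estimators, which may use $\mu$.

**Theorem 3.5 (Lower Bounds).** *For all large $n$, each of the following holds for some absolutely continuous $\mu$, which depends on $n$.*

*(i) $\mathfrak R_n(\mu)\gtrsim n^{-1/2}$, with $\mu\in\mathcal W\cap\mathcal M_q$ compactly supported.*

*(ii) If $d\ge\alpha+1$, then $\mathfrak R_n(\mu)\gtrsim n^{-\alpha/d}(\log n)^{-2s-1}$, with $\mu\in\mathcal W\cap\mathcal M_q$ compactly supported.*

*(iii) $\mathfrak R_n(\mu)\gtrsim n^{-(1-2/q)}\vee n^{-q/(q+d)}$, with $\mu\in\mathcal M_q$.*

Part (ii) is needed only when $d>2\alpha$, and then its hypothesis holds. Since $\mathcal H_0\subset\mathcal H_b$, the two theorems give our main conclusion.

**Corollary 3.6 (Minimax Rates).** *For all $d\ge1$, $\alpha\ge2$, $b\ge0$ and $q>2$, up to powers of $\log n$, the minimax risk is $n^{-\gamma_\infty}$ over $\mathcal W\times\mathcal H_b$ and $n^{-\gamma_q}$ over $\mathcal M_q\times\mathcal H_0$.*

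**Proof ideas of Theorem 3.5(ii).** Let $h\asymp n^{-1/d}$. The target has atoms indexed by a grid of about $n$ vertices, and the source has a small box for each edge that is used. A sign $\sigma$ pushes source mass forward or backward around closed loops of the grid. A circulation alone does not change the target. Because OT maps are unique, it must come with a fine-scale change in the weights of the atoms. We hide that change by moment matching, a method going back to [9] and used for Wasserstein distances in [13].

Up to logarithms, each grid cell supplies a potential difference of only $h^\alpha$, which locally changes the gradient by $h^{\alpha-1}$. The loops therefore wind through many cells, and the differences add up to more than $h^{\alpha/2}$. Their sum is released across one wall of macroscopic width, where it produces a squared error $h^\alpha$. The accumulation of small differences within a $C^\alpha$ bound is inspired by Whitney's function that is nonconstant on a connected set of critical points [18]. See [10] for other instabilities near configurations with non-unique optimal plans.

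Part (ii) is proved in Appendix D, and parts (i) and (iii) in Appendix E.

## 4 Examples

Each term of $\gamma_q$ is the unique minimum for some parameters.

| $d$ | $\alpha$ | Tails | Exponent in [11] | Minimax exponent | Active term |
|---|---|---|---|---|---|
| 5 | 3 | Sub-Weibull | $3/11$ | $1/2$ | $1/2$ |
| 20 | 5 | Sub-Weibull | $1/6$ | $1/4$ | $\alpha/d$ |
| 5 | 3 | $q=3$ | Not covered | $1/3$ | $1-2/q$ |
| 10 | 5 | $q=5$ | Not covered | $1/3$ | $q/(q+d)$ |

Heavy tails leave the exponent unchanged exactly when $q\ge\max\{2,d\gamma_\infty\}/(1-\gamma_\infty)$. For $\alpha\ge d/2$ this reads $q\ge\max\{4,d\}$. So with a fixed number of moments, no amount of smoothness removes the curse of dimensionality.

The exponent $\gamma_\infty$ equals that of [7] only when $d=2\alpha$, or when $\alpha=2$ and $d\ge4$. In all other cases the general problem is polynomially harder than the regular one.

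## 5 Conclusion

We have found the minimax exponents for smooth OT maps under tail conditions alone, and shown that constrained tanh networks attain them. We do not determine the exact powers of $\log n$, or the rate when polynomial tails are combined with a growing Hessian ($b>0$).

## A Proofs of Propositions 3.1 and 3.2

By convexity, whenever $x\in Q_r$,
$$(\varphi_0)_r^*(\nabla\varphi_0(x))=\langle x,\nabla\varphi_0(x)\rangle-\varphi_0(x).\tag{2}$$

**Proof of Proposition 3.1.** Put $L=4d\Lambda$ and $w=\nabla\varphi_0(x)-\nabla f(x)$. Then $\|w\|_\infty\le Lr(x)$, so $z=x+w/L$ lies in $Q_{2r(x)}\subset Q_R$. Since $\nabla f$ is $L$-Lipschitz there,
$$g_f(x)\ge\langle z,\nabla\varphi_0(x)\rangle-f(z)\ge\langle x,\nabla\varphi_0(x)\rangle-f(x)+\frac{\|w\|^2}{2L}.$$
Subtracting (2) gives the claim. ∎

**Proof of Proposition 3.2.** We may write $Y_i=\nabla\varphi_0(X_i')$, where $(X_i')$ is a second sample from $\mu$ with empirical measure $\mu_n'$. Let $\Omega$ be the event that all $X_i$ and $X_i'$ lie in $B$.

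On $\Omega$ we have $\hat\varphi_R^*(Y_i)\ge g_{\hat\varphi}(X_i')$. By (2), every $f\in\mathcal F$ also satisfies $f_R^*(Y_i)\le g_{\varphi_0}(X_i')+\|f-\varphi_0\|_{L^\infty(Q_R)}$. So (1) implies
$$\int_B(\hat\varphi-\varphi_0)\,d\mu_n+\int_B(g_{\hat\varphi}-g_{\varphi_0})\,d\mu_n'\le2\mathcal E_{app}+n^{-1}.$$
Integrate Proposition 3.1 over $B$ against $\mu$ and combine it with this inequality. This gives
$$\mathbb E\Big[\mathbb I_\Omega\int_B\|\hat T-\nabla\varphi_0\|^2d\mu\Big]\le8d\Lambda(\mathcal E_{stat}+2\mathcal E_{app}+n^{-1}).$$

The loss on $B$ is always $\lesssim\Lambda^2\int(1+\|x\|^2)d\mu$, and $\mathbb P(\Omega^c)\le2n\mu(B^c)$. The loss on $B^c$ equals $\int_{B^c}\|\nabla\varphi_0\|^2d\mu$. ∎

## B Proof of Theorem 3.3

The shells $A_r=\{x:r(x)=r\}$, for $r=1,2,4,\dots,R/2$, partition $B$. They satisfy $\mu(A_r)\lesssim r^{-q}$. Fix $r$, and let $\mathcal G$ be either $\{(f-\varphi_0)\mathbb I_{A_r}:f\in\mathcal F\}$ or $\{(g_f-g_{\varphi_0})\mathbb I_{A_r}:f\in\mathcal F\}$. It suffices to show
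$$Z_r:=\mathbb E\sup_{g\in\mathcal G}|(\mu_n-\mu)g|\lesssim\Lambda n^{-\gamma_q}\log n.$$

**Entropy.** On $A_r$ we have $|g_f-g_{f'}|\le\|f-f'\|_{L^\infty(Q_{2r})}$. In both cases, therefore, $\mathcal G$ is a 1-Lipschitz image of $\mathcal F$ with the $L^\infty(Q_{2r})$ norm, and its elements are bounded by $C\Lambda r^2$.

The unit ball of the Hölder space of order $a$ on $Q_1$ has sup-norm $\epsilon$-entropy at most $C\epsilon^{-d/a}$ [17, Theorem 2.7.1]. For both $a=2$ and $a=\alpha$, the function $f(2r\,\cdot)$ has norm $\lesssim\Lambda r^a$ in that space. With $\omega(\ell)=\ell^2\wedge\ell^\alpha$, it follows that
$$\log\mathcal N(\Lambda\omega(\ell),\mathcal G,L^\infty)\lesssim(r/\ell)^d,\qquad0<\ell\le r.$$

**Chaining.** If $r>n^{1/q}$, then $Z_r\lesssim\Lambda r^{2-q}\le\Lambda n^{-(1-2/q)}$ and we are done. Otherwise let $I\ge0$ be the largest integer with $2^{Id}\le nr^{-q}$, and put $\ell_i=r2^{-i}$.

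Using nets inside $\mathcal G$ of radii $2\Lambda\omega(\ell_i)$, write each $g$ as a sum of links indexed by $i=0,\dots,I$, plus a remainder. Link $i$ is bounded by $C\Lambda\omega(\ell_i)\mathbb I_{A_r}$ and ranges over at most $\exp(C2^{id})$ functions. The remainder is bounded by $2\Lambda\omega(\ell_I)\mathbb I_{A_r}$.

For $N$ functions bounded in absolute value by $\delta\mathbb I_{A_r}$, symmetrization, the sub-Gaussian maximal inequality and Jensen's inequality give
$$\mathbb E\max|(\mu_n-\mu)g|\le2\delta\sqrt{2\mu(A_r)\log(2N)/n}.$$
The remainder contributes $\lesssim\Lambda r^{-q}\omega(\ell_I)$. Maximality of $I$ gives $r^{-q}\lesssim(r^{-q}2^{Id}/n)^{1/2}$. Hence
$$Z_r\lesssim\Lambda\sum_{i=0}^I\Phi(r,\ell_i),\qquad\Phi(r,\ell)=n^{-1/2}r^{-q/2}\,\omega(\ell)\,(r/\ell)^{d/2}.$$

**Optimization.** All pairs $(r,\ell_i)$ lie in the region $\{r\ge1,\ \ell\le r,\ (r/\ell)^d\le nr^{-q}\}$. In logarithmic coordinates this is a triangle. The line $\ell=1$ cuts it into two triangles, and $\log\Phi$ is affine on each. So $\Phi$ is largest at one of four vertices:

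| $(r,\ell)$ | $(1,1)$ | $(1,n^{-1/d})$ | $(n^{1/q},n^{1/q})$ | $(n^{1/(q+d)},1)$ |
|---|---|---|---|---|
| $\Phi$ | $n^{-1/2}$ | $n^{-\alpha/d}$ | $n^{-(1-2/q)}$ | $n^{-q/(q+d)}$ |

Thus $\Phi\le n^{-\gamma_q}$ on the region. Since $I+1\lesssim\log n$, the proof is complete. ∎

## C Proof of Theorem 3.4

**Lemma C.1.** *There is $C_0=C_0(d,\alpha)\ge1$ with the following property. Suppose $\varphi(0)=0$, $\|\varphi\|_{\alpha,2R}\le A$, and $N\ge R\ge1$ with $N$ an integer. Then some $f\in\mathcal F((N+1)^d,R,C_0A)$ satisfies $\|f-\varphi\|_{L^\infty(Q_R)}\le C_0A(R/N)^\alpha$.*

*Proof.* The periodic function $\psi(t)=\varphi(2R\cos t_1,\dots,2R\cos t_d)$ has $\alpha$-Hölder norm $\lesssim AR^\alpha$. Take a Schwartz kernel $\Psi$, even in each variable, whose Fourier transform is supported in $Q_1$ and equals 1 near the origin. Put $\psi_N=\psi*N^d\Psi(N\,\cdot)$.

The function $\psi_N$ is a trigonometric polynomial, even in each variable. So $\psi_N(t)=p(2R\cos t_1,\dots,2R\cos t_d)$ for a polynomial $p$ of degree at most $N$ in each variable. Since $\Psi$ has integral 1 and vanishing higher moments, Taylor's formula gives
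$$\|\partial^m(\psi_N-\psi)\|_\infty\lesssim AR^\alpha N^{|m|-\alpha}\qquad(|m|\le s).$$
The $\alpha$-Hölder norm of $\psi_N-\psi$ is $\lesssim AR^\alpha$. Because $\arccos$ is smooth on $[-\frac12,\frac12]$, the chain rule gives $|\partial^m(p-\varphi)|\lesssim A(R/N)^{\alpha-|m|}$ on $Q_R$ for $|m|\le s$, and $\|p-\varphi\|_{\alpha,R}\lesssim A$.

We pass from $p$ to a network by Mhaskar's device [12]. Each derivative of $\tanh$ has countably many zeros, so there is $t_0$ with $\tanh^{(j)}(t_0)\ne0$ for all $j\ge0$. Now
$$\partial_w^m\tanh(\langle w,x\rangle+t_0)\big|_{w=0}=x^m\tanh^{(|m|)}(t_0).$$
For $m\in\{0,\dots,N\}^d$, replace this derivative by a forward difference quotient of step $\delta$. This uses only the weights $w\in\delta\{0,\dots,N\}^d$. As $\delta\to0$, it converges uniformly on $Q_R$ together with all its $x$-derivatives. So $p$ is a $C^{s+1}(Q_R)$ limit of networks of width $(N+1)^d$. Take one that is close enough and subtract its value at 0. ∎

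**Proof of Theorem 3.4.** Lemma C.1 with $A=\beta(2R)^b$ and $N=\lceil Rn^{\gamma_\infty/\alpha}\rceil$ gives $\mathcal E_{app}\le\Lambda n^{-\gamma_\infty}$. In both cases $\mu(B^c)\le n^{-2}$ and $\|\nabla\varphi_0(x)\|\lesssim(1+\|x\|)^{b+1}$.

In case (a), each moment of $\mu$ is bounded uniformly over $\mathcal W$. Apply Theorem 3.3 with $q=4\vee d$, for which $\gamma_q=\gamma_\infty$. The Cauchy–Schwarz inequality gives $\mathcal E_{sieve}\lesssim\Lambda^2/n$, and $\Lambda\lesssim(\log n)^{b/\lambda}$.

In case (b), $\Lambda\asymp1$, and Hölder's inequality gives $\mathcal E_{sieve}\lesssim n^{-2(1-2/q)}+n^{-1}$.

In both cases $\log R\lesssim\log n$, so Proposition 3.2 and Theorem 3.3 give the stated bounds. ∎

## D Proof of Theorem 3.5(ii)

**Rescaling.** For all three parts it suffices to construct a source whose support radius, or $q$th moment in part (iii), is bounded by a constant, together with convex potentials satisfying $\sup_R\|\varphi\|_{\alpha,R}\le A$. Indeed, for a small constant $\epsilon$, replace $X$ by $\epsilon X$ and $\varphi$ by $\beta\epsilon^\alpha A^{-1}(\varphi(\cdot/\epsilon)-\varphi(0))$. This puts the model in the required classes and multiplies the risk by a constant times $A^{-2}$.

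### D.1 Convex potentials from functions on a grid

Let $M$ be a large integer and $h=1/M$. A *grid* is a set $\mathbb G=\prod_{a=1}^d\{0,\dots,M_a\}$ with its nearest-neighbor edges and the following data. For each axis $a$ and each $1\le i\le M_a$ there is a *wall* $(a,i)$ of width $\rho_{a,i}=hP_{a,i}$, where
$$P_{a,i}\in\{1,\dots,M\},\qquad\sum_iP_{a,i}\lesssim M.$$
The edge $e$ between $v$ and $v+\mathbf e_a$ crosses the wall $(a,v_a+1)$. We write $\rho_e$ and $P_e$ for the values of that wall. For a directed edge $e=(v,v')$ and a function $u$ on $\mathbb G$, put $\Delta_eu=u(v')-u(v)$.

On axis $a$, starting at 0, lay out consecutive intervals
$$I_{a,0},\ Z_{a,1},\ I_{a,1},\ \dots,\ Z_{a,M_a},\ I_{a,M_a},\qquad|I_{a,i}|=h,\quad|Z_{a,i}|=4\rho_{a,i}.$$
Their total length is bounded by a constant. Let $c_{a,i}$ be the center of $Z_{a,i}$. The *core* of the wall is $c_{a,i}+[-\frac32\rho_{a,i},\frac32\rho_{a,i}]$. Define $y_v\in\mathbb R^d$ by $(y_v)_a=\sum_{i\le v_a}\rho_{a,i}^{\alpha-1}$. These points are uniformly bounded.

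For a directed edge $e=(v,v\pm\mathbf e_a)$ crossing the wall $(a,i)$, define a box and a coordinate on it:
$$\mathcal B_e=\{x:\ x_a\in Z_{a,i},\ x_{a'}\in I_{a',v_{a'}}\text{ for }a'\ne a\},\qquad t_e(x)=\mp\frac{x_a-c_{a,i}}{\rho_e}\in[-2,2].$$

Let $\xi_{a,i}$ be i.i.d. with a smooth even density supported in $[-1,1]$, and let $H$ be their distribution function. For $0<\eta\le\frac12$, set
$$\varphi_u(x)=\mathbb E\max_{v\in\mathbb G}\Big\{u(v)+\sum_{a=1}^d\sum_{i\le v_a}\rho_{a,i}^{\alpha-1}(x_a-c_{a,i}+\eta\rho_{a,i}\xi_{a,i})\Big\}.$$

**Lemma D.1.** *Suppose $D_e:=\Delta_eu/\rho_e^\alpha\in[-1,1]$ for every edge. Then $\varphi_u$ is convex and smooth, and $\sup_R\|\varphi_u\|_{\alpha,R}\lesssim\eta^{-s}$. For $e=(v,v')$ and $x\in\mathcal B_e$,*
$$\nabla\varphi_u(x)=y_v+(y_{v'}-y_v)\,H\Big(\frac{D_e-t_e(x)}\eta\Big).\tag{3}$$

*Proof.* The function is an average of convex functions with subgradients in the convex hull of the $y_v$. It is therefore convex, with a bounded Lipschitz constant.

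*Localization.* Compare a maximizer $v$ with its neighbors $v\pm\mathbf e_a$. For every value of $\xi$,
$$c_{a,v_a}-\tfrac32\rho_{a,v_a}\le x_a\le c_{a,v_a+1}+\tfrac32\rho_{a,v_a+1},$$
where a bound is omitted if its wall does not exist. If $x_a$ lies in the core of $(a,i)$, this forces $v_a\in\{i-1,i\}$. If $x_a$ lies in no core, then $v_a$ is the number of cores to its left, so $\partial_a\varphi_u$ is locally constant.

Near $\mathcal B_e$, only $v$ and $v'$ can be maximizers. There,
$$\varphi_u(x)=\langle y_v,x\rangle+\text{const}+\rho_e^\alpha\,\mathbb E(D_e-t_e(x)+\eta\xi)_+ .$$
Since $\rho_e^\alpha\nabla t_e=y_v-y_{v'}$, this gives (3).

*Derivatives.* Near any point, at most one wall per axis matters. Call its width $\rho_a$, using an adjacent wall if $x_a$ is in no core. Up to an affine function, $\varphi_u$ is locally the convolution of two functions. One is a maximum of $2^d$ affine functions, with $a$th partial derivative bounded by $\rho_a^{\alpha-1}$. The other is the density of $(\eta\rho_a\xi_a)_a$.

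So $\varphi_u$ is smooth. Placing one derivative on the first function and the others on the density gives
$$|\partial^m\varphi_u|\lesssim\eta^{1-|m|}\Big(\min_{a:\,m_a\ge1}\rho_a\Big)^\alpha\prod_a\rho_a^{-m_a},\qquad2\le|m|\le s+1.\tag{4}$$
This derivative vanishes unless $x_a$ is in a core for every $a$ with $m_a\ge1$. For $|m|\le\alpha$, the right side of (4) is at most $\eta^{-s}$. This finishes the proof for integer $\alpha$.

*The Hölder seminorm.* Let $\alpha$ be a non-integer, so that $s\ge2$. Fix $|m|=s$, and let $\psi$ be the restriction of $\eta^s\partial^m\varphi_u$ to a line in direction $\mathbf e_a$. We may assume that $x_{a'}$ is in a core for every $a'\ne a$ with $m_{a'}\ge1$. Let $\rho_*$ be the least width of those walls, with $\rho_*=1$ if there are none.

- If $m_a\ge1$, then $\psi$ vanishes off the cores. On the core of a wall of width $\rho$, (4) gives $|\psi|\lesssim\bar\rho^{\,\theta}$ and $|\psi'|\lesssim\bar\rho^{\,\theta-1}$, where $\bar\rho=\rho\wedge\rho_*$.
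- If $m_a=0$, then $|\psi|\lesssim\rho_*^\theta$ everywhere, and $\psi'$ vanishes off the cores. On a core, $|\psi'|\lesssim\bar\rho^{\,\alpha}\rho^{-1}\rho_*^{-s}\le\rho_*^{\theta-1}$.

Now use $\varrho^\theta\wedge t\varrho^{\theta-1}\le t^\theta$, valid for all $\varrho,t>0$. In the second case, it bounds the $\theta$-Hölder constant of $\psi$ on the whole line. In the first case it does so on each core, and hence on the line, because $\psi$ vanishes at the endpoints of each core. Changing one coordinate at a time completes the proof. ∎

### D.2 Winding loops

A *step* of a family of paths is a directed edge of one of them, counted with multiplicity.

**Lemma D.2.** *Let $d\ge\alpha+1$. For all large $M$ there are:*

- *a grid with $M_1=2M+2$, all $M_a\asymp M$, all $P_{1,i}=1$, and one "central" wall on axis $d$ with $P=M$;*
- *a function $U:\mathbb G\to\mathbb R$ and a number $V$ with $M^{\alpha/2}\le V=o(M^\alpha)$;*
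- *a family $\Gamma$ of closed directed paths;*

*with the following properties.*

*(C1) Every edge satisfies $|\Delta_eU|\lesssim P_e^\alpha$.*

*(C2) The family has $\lesssim M^d$ steps. It traverses each grid line in direction $\mathbf e_1$ exactly once, from one end to the other. All its other steps lie in the faces $v_1\in\{0,2M+2\}$.*

*(C3) Each step is of one of three kinds:*

- ***inner**, with both endpoints in $\{1\le v_1\le2M+1\}$ and $|\Delta_eU|\le1$;*
- ***central**, crossing the central wall, with $cV\le\Delta_eU\le CV$;*
- ***ordinary**, meaning any other step, with $cP_e^\alpha\le\Delta_eU\le CP_e^\alpha$.*

*(C4) There are $\asymp M^d/V$ central steps.*

*Proof.* For $a=1,\dots,d-1$ we build a grid in the first $a$ coordinates, a function $U_a$, a family $\Gamma_a$ of open paths, and a number $V_a$. They satisfy (C1)–(C3), with $M^a$ in place of $M^d$ and no central steps. They also satisfy
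$$\begin{gathered}
U_a\ge V_a\text{ at the start of each path},\qquad U_a\le-V_a\text{ at its end},\qquad|U_a|\lesssim V_a,\\
|\Gamma_a|\,V_a\asymp M^a,\qquad V_a\asymp M^{\alpha(1-(1-1/\alpha)^a)}.
\end{gathered}\tag{5}$$
No step lowers $U_a$ by more than 1, so each path in $\Gamma_a$ has at least $2V_a$ steps.

*First coordinate.* Take the single path from $0$ to $2M+2$, and $V_1=M-1$. Put $U_1(j)=M+1-j$ for $1\le j\le2M+1$, with $U_1(0)=V_1$ and $U_1(2M+2)=-V_1$. The first and last steps have increment $+1$, and the inner steps have increment $-1$.

*From $a-1$ to $a$, for $2\le a\le d-1$.* Write $V'=V_{a-1}$, $P=\lceil V'^{1/\alpha}\rceil$ and $l=\lfloor M/P\rfloor$. For large $M$, (5) gives $P\le V'/2$, $l\ge1$ and $Pl\asymp M$.

The new coordinate, which we call height, takes the values $iP+j$ with $0\le i\le2l$ and $0\le j<P$. The walls at which $i$ changes have width $hP$, and the other new walls have width $h$. Their total width is bounded by a constant. Define
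$$U_a(v,iP+j)=(-1)^iU_{a-1}(v)+(l-i)V'+j,\qquad V_a=lV'.$$
For each $\pi\in\Gamma_{a-1}$ and each $0\le j<P$, form one new path. It runs $\pi$ at height $j$, climbs $P$ steps, runs $\pi$ backward at height $P+j$, climbs $P$ steps, and continues alternately. It ends with a forward run at height $2lP+j$.

On each run the increments are those of $\pi$, because backward runs also have the sign of $U_{a-1}$ reversed. A climbing step with $i$ fixed has increment 1. A climbing step from $(i,P-1)$ to $(i+1,0)$ occurs at a point $v$ with $(-1)^iU_{a-1}(v)\le-V'$. Its increment is
$$-2(-1)^iU_{a-1}(v)-V'-(P-1)\ge V'/2\asymp P^\alpha.$$
At every $v$, the left side is $\lesssim P^\alpha$ in absolute value. This proves (C1) and (C3).

Each copy of the old grid carries every old path exactly once, and each climb is shorter than the run before it. This proves (C2).

At the starts, $U_a\ge(l+1)V'$. At the ends, $U_a\le-(l+1)V'+P\le-lV'$. Also $|U_a|\lesssim lV'$, $|\Gamma_a|=P|\Gamma_{a-1}|$ and $V_a\asymp MV'^{\,1-1/\alpha}$. This proves (5).

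*Closing the paths.* Put $V=V_{d-1}$. Since $d-1\ge\alpha$, we have $0<(1-1/\alpha)^{d-1}<\frac12$. So $V=o(M^\alpha)$, and $V\ge2M^{\alpha/2}\ge2M$ for large $M$.

Let the last coordinate range over $\{0,\dots,2M-1\}$. The wall between $M-1$ and $M$ is central, and the others have $P=1$. Define
$$\chi(j)=1-j/V,\qquad\chi(2M-1-j)=-\chi(j)\qquad(0\le j<M),$$
and $U(v,v_d)=\chi(v_d)\,U_{d-1}(v)$. Then $\frac12\le|\chi|\le1$. The function $\chi$ drops by an amount in $[1,2]$ at the central wall, and by $1/V$ at every other wall.

For each $\pi\in\Gamma_{d-1}$ and each $0\le j<M$, form one loop. It runs $\pi$ at height $j$, climbs to $M+j$, runs $\pi$ backward, and descends to $j$. On the runs, the old increments are multiplied by $|\chi|$. On the climb $U_{d-1}\in[-CV,-V]$, and on the descent $U_{d-1}\in[V,CV]$. So all vertical steps have positive increments, of order $V$ at the central wall and of order 1 elsewhere. This proves (C3).

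Property (C1) follows from $|U_{d-1}|\lesssim V\le M^\alpha$, and (C2) follows as before. The number of central steps is $2M|\Gamma_{d-1}|\asymp M^d/V$, which is (C4). ∎

### D.3 The two hypotheses

Apply Lemma D.2 with $M=\lceil n^{1/d}\rceil$, and put
$$k=\lceil\log n\rceil,\qquad\tau=\frac1{8k},\qquad\eta=\frac\tau2.$$

**Potentials.** Let $\mathbb G_*=\{v\in\mathbb G:v_1\in\{2,4,\dots,2M\}\}$. An inner step has exactly one endpoint in $\mathbb G_*$, and the other steps have none.

Given $\sigma\in\{-1,1\}$, draw $F(v)$ independently for $v\in\mathbb G_*$. The variable $F(v)/4$ has the $\mathrm{Bin}(k,\frac12)$ law, conditioned to be even if $\sigma=-1$ and odd if $\sigma=1$. Put $F=0$ outside $\mathbb G_*$. Since $\sum_j(-1)^j\binom kj j^p=0$ for $0\le p<k$, the moments of $F(v)$ of order less than $k$ do not depend on $\sigma$.

The potential is $\varphi_u$ with
$$u=\tau h^\alpha(\sigma U+F).$$
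By (C1), $|D_e|\le\tau(C+4k)\le1$ for large $n$. So Lemma D.1 applies, and the norm bound is $A\lesssim k^s$.

**Source.** To each step $e=(v,v')$ of $\Gamma$ we attach an absolutely continuous measure $\mu_e$ on $\mathcal B_e$, not depending on $(\sigma,F)$. Below, $\kappa_e$ denotes a finite nonnegative measure that does not depend on $(\sigma,F)$.

*Central and ordinary steps.* Here $D_e=\sigma\bar D_e$, where $\bar D_e=\tau\Delta_eU/P_e^\alpha>0$. Let $\mu_e$ be uniform on $\mathcal B_e$ with mass $8/\bar D_e$. Thus $t_e$ has density $2/\bar D_e$ on $[-2,2]$.

By (3), the set $\{t_e\le D_e-\eta\}$ is sent to $y_{v'}$, and $\{t_e\ge D_e+\eta\}$ is sent to $y_v$. The image measure of the remaining part does not depend on $D_e$. Hence
$$(\nabla\varphi_u)_\#\mu_e=\kappa_e+2\sigma(\delta_{y_{v'}}-\delta_{y_v}).\tag{6}$$

*Inner steps.* Let $\mu_e$ spread mass 8 uniformly over each of the slabs
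$$\{x\in\mathcal B_e:\ |t_e(x)/\tau-(8j+2)|\le\tfrac12\},\qquad j=-k,\dots,k.$$
Put $G=\Delta_eF$. Then $|G|\le4k$, $G\equiv2+2\sigma\pmod8$, and $|D_e/\tau-G|\le1$.

Every center $8j+2$ is at distance at least 2 from $G$. By (3) and $\eta=\tau/2$, a slab is sent entirely to $y_{v'}$ if its center is below $G$, and entirely to $y_v$ otherwise. The largest center below $G$ is $G-4+2\sigma$, so the mass sent to $y_{v'}$ is $8k+2+G+2\sigma$. Hence
$$(\nabla\varphi_u)_\#\mu_e=\kappa_e+(2\sigma+\Delta_eF)(\delta_{y_{v'}}-\delta_{y_v}).\tag{7}$$

Each inner or ordinary step has mass $\asymp k$, and there are $\asymp M^d$ such steps. The central steps have total mass
$$\asymp\frac{M^d}V\cdot\frac{kM^\alpha}V\le kM^d,$$
because $V\ge M^{\alpha/2}$. So the total mass is $S\asymp kM^d$. The source is $\mu=S^{-1}\sum_e\mu_e$.

**Target.** Sum (6) and (7) over all steps. The terms with coefficient $2\sigma$ cancel, because the paths are closed. With $\kappa=\sum_e\kappa_e$, the target is
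$$\nu_F=\frac1S\Big\{\kappa+\sum_{v\in\mathbb G_*}F(v)\,(2\delta_{y_v}-\delta_{y_{v-\mathbf e_1}}-\delta_{y_{v+\mathbf e_1}})\Big\}.\tag{8}$$
It depends on $\sigma$ only through $F$.

### D.4 The hypotheses are indistinguishable

Let $\mathbb P_\sigma$ be the law of $(Y_1,\dots,Y_n)$ after averaging over $F$. The $X_i$ carry no information, since $\mu$ is fixed. For $v\in\mathbb G_*$, let $N_v$ be the number of observations in $\{y_{v-\mathbf e_1},y_v,y_{v+\mathbf e_1}\}$.

Take densities with respect to $\kappa+\sum_{v\in\mathbb G}\delta_{y_v}$. By (8), the likelihood of a given sample is a polynomial in $F$ of degree at most $N_v$ in $F(v)$. By independence and moment matching, the densities of $\mathbb P_1$ and $\mathbb P_{-1}$ agree on the event $\{\max_vN_v<k\}$.

By (3), a step $(v,v')$ sends its mass into the segment $[y_v,y_{v'}]$, which contains no other point $y_w$. By (C2), a vertex $w$ with $1\le w_1\le2M+1$ belongs to exactly two steps. Both are in direction $\pm\mathbf e_1$ and have mass $\lesssim k$. So $\nu_F(\{y_w\})\lesssim k/S\lesssim1/n$ for every admissible $F$. A union bound gives
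$$\mathrm{TV}(\mathbb P_1,\mathbb P_{-1})\le|\mathbb G_*|\binom nk\Big(\frac Cn\Big)^k\lesssim\frac{nC^k}{k!}\longrightarrow0.\tag{9}$$

### D.5 The maps are separated

Let $\mu_c\le\mu$ be the part of $\mu$ coming from central steps. On their boxes, $\nabla\varphi_u$ does not depend on $F$. Call it $T_\sigma$.

Fix a central step. Then $\rho_e=1$, so $\|y_{v'}-y_v\|=1$. Also $\bar D_e/\eta\asymp V/M^\alpha$, so $\bar D_e\le\eta$ for large $n$. The function
$$\psi(t)=H\Big(\frac{\bar D_e-t}\eta\Big)-H\Big(\frac{-\bar D_e-t}\eta\Big)$$
is supported in $[-2\eta,2\eta]$ and has integral $2\bar D_e$. The Cauchy–Schwarz inequality gives $\int\psi^2\ge\bar D_e^2/\eta$. By (3),
$$\int\|T_1-T_{-1}\|^2d\mu_e=\frac2{\bar D_e}\int\psi^2\ge\frac{2\bar D_e}\eta\asymp\frac V{M^\alpha}.$$
Summing by (C4) and dividing by $S$,
$$\delta_n^2:=\|T_1-T_{-1}\|^2_{L^2(\mu_c)}\gtrsim\frac{M^{-\alpha}}k.$$

Draw $\sigma$ uniformly. Given any estimator, guess $\sigma$ by choosing the nearer of $T_1$ and $T_{-1}$ in $L^2(\mu_c)$. By (9), the guess is wrong with probability at least $\frac14$ for large $n$. When it is wrong, the squared $L^2(\mu)$ loss is at least $\delta_n^2/4$. After rescaling with $A\lesssim k^s$,
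$$\mathfrak R_n(\mu)\gtrsim k^{-2s-1}M^{-\alpha}\asymp n^{-\alpha/d}(\log n)^{-2s-1}.\qquad∎$$

## E Proof of Theorem 3.5(i) and (iii)

We use the rescaling at the start of Appendix D, now with $A\asymp1$.

**Part (i).** This is a smooth version of a two-atom argument, of the kind used for semi-discrete transport in [14]. Let $\mu$ spread the masses $\frac12-\epsilon$, $2\epsilon$ and $\frac12-\epsilon$ uniformly over the balls of radius $\frac12$ centered at $-2\mathbf e_1$, $0$ and $2\mathbf e_1$. For $\sigma=\pm1$, put
$$\varphi_\sigma(x)=\int_0^{x_1}H(4(t+\sigma))\,dt.$$
These potentials are convex, with bounded derivatives of every positive order.

Both gradients send the left ball to $0$ and the right ball to $\mathbf e_1$. The middle ball goes to $\mathbf e_1$ if $\sigma=1$, and to $0$ if $\sigma=-1$. So the maps are at squared $L^2(\mu)$ distance $2\epsilon$, and the targets are Bernoulli laws with parameters $\frac12\pm\epsilon$.

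The Kullback–Leibler divergence between the $n$-sample laws is $\lesssim n\epsilon^2$. For $\epsilon=cn^{-1/2}$ with $c$ small, Pinsker's inequality bounds their total variation distance by $\frac12$. The testing argument of Appendix D.5 gives (i).

**Part (iii).** Let $\ell\ge1$ and $1\le N\le n$. Choose $N$ disjoint balls of radius $\ell$, disjoint from the unit ball, with centers satisfying $\|x_i\|\lesssim\ell N^{1/d}$. Let $\mu$ spread mass $1/(2n)$ uniformly over each of them, and the remaining mass over the unit ball. Then
$$\int\|x\|^qd\mu\lesssim1+N^{1+q/d}\ell^q/n.$$

Fix a smooth nonzero $\zeta$, compactly supported in the open unit ball, with $\|\nabla^2\zeta\|_{op}\le\frac12$. For $z\in\{0,1\}^N$, put
$$\varphi_z(x)=\tfrac12\|x\|^2+\sum_{i=1}^Nz_i\,\ell^2\zeta\Big(\frac{x-x_i}\ell\Big).$$
These functions are convex. Since $\ell\ge1$, they satisfy $\sup_R\|\varphi_z\|_{\alpha,R}\lesssim1$.

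Flipping $z_i$ changes the gradient only on ball $i$, by a squared $L^2(\mu)$ distance $\asymp\ell^2/n$. Generate the two target samples from the same $n$ source points. They coincide unless one of these points falls in ball $i$, which has probability at most $\frac12$. So their laws are at total variation distance at most $\frac12$.

Draw $z$ uniformly, apply the testing argument on each ball, and sum over the balls, as in Assouad's lemma. This gives a risk $\gtrsim N\ell^2/n$.

Both $(N,\ell)=(1,n^{1/q})$ and $(N,\ell)=(\lfloor n^{d/(q+d)}\rfloor,1)$ keep the $q$th moment bounded. They give the rates $n^{-(1-2/q)}$ and $n^{-q/(q+d)}$ respectively, and we take the larger. ∎
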